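\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\proj}{\Pi_{\mathcal{S}}}

\begin{document}

\title{A Short Convergence Proof for Jacobi-Style\\ Distributed Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Du, Qian, Claudel and Sun for their Jacobi-style projected stochastic gradient algorithm. Instead of estimating the variance of the gradient, we exhibit from every state one finite sequence of samples that leads to an equilibrium. The only analytic tool is a first-order inequality for the projection onto the simplex. The argument yields the $\mathcal{O}(1/T)$ rate under the original assumptions. It also shows that one sample per iteration suffices, that the expected squared residual decays geometrically, and that an equilibrium is reached in finitely many iterations almost surely. The step-size threshold is explicit, and an example shows that it cannot be enlarged by more than a factor of four. With a smaller step-size, the same argument proves the theorem for delayed communication.
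\end{abstract}

\section{Introduction}\label{sec:intro}

We consider $I$ agents who share an objective $F$ and wish to solve
\begin{equation}\label{P}
\begin{aligned}
\text{maximize}\quad & F(a_1,\dots,a_I)\\
\text{subject to}\quad & a_i\in\mathcal{A}_i,\quad i=1,\dots,I,
\end{aligned}\tag{P}
\end{equation}
where agent $i$ controls only the strategy $a_i$ and each $\mathcal{A}_i$ is finite. For monotone submodular $F$, the greedy algorithm attains half of the optimum \cite{fisher}. It makes the agents act one after another, and its guarantee deteriorates when they see only some of the earlier choices \cite{gharesifard}. Consensus versions of the continuous greedy method approach the ratio $1-1/e$ after rounding, both offline \cite{robey,rezazadeh} and online \cite{du2026}.

Du, Qian, Claudel and Sun \cite{du} proposed a method that needs neither an ordering of the agents nor rounding. Every agent broadcasts samples from a distribution over its strategies, and all agents take a projected stochastic gradient step at once. Their main theorem states that, for a small constant step-size and a large constant sample-size, the expected squared residual tends to zero and its running average is $\mathcal{O}(1/T)$. A second theorem allows bounded delays. These statements are stronger than what the usual analysis of nonconvex stochastic gradient methods provides, since a constant sample-size leaves a nonvanishing error term there \cite{ghadimi}. They also differ from the objective-value guarantees for projected gradient ascent in \cite{hassani,liu}. The proof in \cite{du} combines a descent inequality with five lemmas on stochastic gradients, gradient mappings and vertices, and uses two more lemmas for delays. We know of no other proof. Throughout, we refer to the arXiv version of \cite{du}.

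Our approach comes from learning in games. One shows that equilibria are absorbing and that, from any state, one of them is reached within a fixed time with probability bounded away from zero. Young \cite{young} used this scheme for adaptive play. The closest precedent is the work of Marden, Arslan and Shamma \cite{marden} on fictitious play with inertia, where a joint action is repeated many times and the finite improvement property \cite{monderer} limits the number of changes; see \cite{swenson} for networks and \cite{martucci} for gradual policy updates. Two further ideas have known counterparts. That a strategy can be overtaken only by a better one is the improvement principle behind Berger's short proof for alternating fictitious play \cite{berger}. That projection-type dynamics reach a nearby strict equilibrium in finite time is shown in \cite{sandholm,hsieh}.

The rules in \cite{marden,swenson} have inertia built in, so an agent can always repeat its last action. The algorithm of \cite{du} has no such feature: one projection may remove the current strategies of several agents from their supports. Our contribution is an observation that replaces inertia. Among the profiles made of \emph{nearly most probable} strategies, take the best one. If this profile is sampled, its strategies remain nearly most probable, so it can be sampled again. Both theorems of \cite{du} follow from this without smoothness, unbiasedness or variance estimates, and without appeal to any of the results cited above.

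Section~\ref{sec:prob} fixes the assumptions. Sections~\ref{sec:SGD} and~\ref{sec:delay} state the theorems without and with delays. Section~\ref{sec:example} tests the step-size threshold on an example, and Section~\ref{sec:conclusion} closes the paper. The proofs are in the Appendix, where Part~B contains the whole proof of the main theorem.

\section{Problem Statement}\label{sec:prob}

Let $|\mathcal{A}_i|=K\ge2$ for every $i$. A \emph{profile} is an element $A=(a_1,\dots,a_I)$ of $\mathcal{A}=\prod_i\mathcal{A}_i$, and $F(a;A_{-i})$ is the value obtained when $a_i$ is replaced by $a$. We also regard a profile as a subset of the disjoint union of the $\mathcal{A}_i$; an empty strategy, if allowed, is an element that adds no value. The following two assumptions are those of \cite{du}.

\begin{assumption}\label{as:sub}
As a set function, $F$ is monotone and submodular with $F(\emptyset)=0$. Thus, for all $X\subseteq Y$ and all $a$,
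\[
F(X\cup\{a\})-F(X)\ge F(Y\cup\{a\})-F(Y)\ge0 .
\]
\end{assumption}

\begin{assumption}[Unique Best Response]\label{as:unique}
For every $i$ and $A_{-i}$, the function $F(\cdot\,;A_{-i})$ has exactly one maximizer in $\mathcal{A}_i$, called the best response to $A_{-i}$.
\end{assumption}

Three constants enter the results. Let
\[
\Delta=\max_{i,\,A_{-i},\,a,\,b}\big\{F(a;A_{-i})-F(b;A_{-i})\big\},
\]
which is $\Delta^{\max}$ in \cite{du}. Let $\delta$ be the smallest gap, over all $i$ and $A_{-i}$, between the value of the best response and that of any other strategy. Assumption~\ref{as:unique} gives $0<\delta\le\Delta$. Finally, let $V\le K^I$ be the number of distinct values of $F$ on $\mathcal{A}$.

\begin{definition}\label{def:eq}
A profile $A$ is an \emph{equilibrium} if $a_i$ is the best response to $A_{-i}$ for every $i$.
\end{definition}

Equilibria are of interest because of the following classical bound \cite{fisher,vetta}, which is also \cite[Proposition~1]{du}. The convergence proofs use neither this bound nor Assumption~\ref{as:sub}.

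\begin{proposition}\label{prop:half}
Under Assumption~\ref{as:sub}, every equilibrium $A$ satisfies $F(A)\ge\frac12F(A^\star)$, where $A^\star$ solves \eqref{P}.
\end{proposition}
\begin{IEEEproof}
This is recalled in Appendix~A.
\end{IEEEproof}

\section{Convergence of the Stochastic Gradient Method}\label{sec:SGD}

\subsection{Multi-Linear Extension and the Iteration}

Agent $i$ holds a distribution $\bp_i$ on $\mathcal{A}_i$, viewed as a point of the probability simplex $\mathcal{S}\subset\mathbb{R}^K$. The vertex of $\mathcal{S}$ concentrated on $a$ is $\be_a$. We call $P=(\bp_1,\dots,\bp_I)$ a \emph{state}, and an \emph{equilibrium state} if $P=(\be_{a_1},\dots,\be_{a_I})$ for an equilibrium $A$. The multi-linear extension $f(P)$ is the expectation of $F$ when the strategies are drawn independently from the $\bp_i$.

Fix a step-size $\gamma>0$ and a sample-size $M\ge1$. At iteration $k$, each agent $j$ draws and broadcasts $M$ samples $\hat a_j^{k,1},\dots,\hat a_j^{k,M}$ from $\bp_j^k$. Given the past, all these draws are independent. Each agent $i$ then computes
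\begin{align}
g_i^k(a)&=\frac1M\sum_{s=1}^M F\big(a;(\hat a_j^{k,s})_{j\ne i}\big),\quad a\in\mathcal{A}_i,\label{grad}\\
\bp_i^{k+1}&=\proj\big(\bp_i^k+\gamma\,\bg_i^k\big),\label{iter}
\end{align}
where $\proj$ is the Euclidean projection. This is Algorithm~1 of \cite{du}, where $\bg_i^k$ is written $\nabla_{\bp_i}\hat f(P^k)$.

\subsection{Convergence Theorem}

Convergence is measured by the expected squared residual
\begin{equation}\label{res}
R_i^k=\mathbb{E}\Big[\big\|\bp_i^k-\proj(\bp_i^k+\gamma\,\bg_i^k)\big\|^2\Big].
\end{equation}
Theorem~1 of \cite{du} asserts \eqref{claim1} below for sufficiently small $\gamma$ and sufficiently large $M$. We prove the following stronger form.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:unique} hold, and let
\[
0<\gamma<\frac{1}{K\Delta}.
\]
For every $M\ge1$ there is a constant $\eta_1$ such that, from any initial state, the iteration \eqref{grad}--\eqref{iter} satisfies
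\begin{equation}\label{claim1}
\lim_{k\to\infty}R_i^k=0,\qquad \frac1T\sum_{k=0}^TR_i^k\le\frac{\eta_1}{T}
\end{equation}
for all $i$ and all $T\ge1$. Moreover, $R_i^k$ decays geometrically, and almost surely $P^k$ reaches an equilibrium state after finitely many iterations and stays there.
\end{theorem}

The proof is in Appendix~B. If Assumption~\ref{as:sub} holds too, Proposition~\ref{prop:half} shows that the final profile attains at least half of the optimum.

\begin{remark}
Avoiding the variance also avoids a difficulty in the original argument. The proof of \cite[Lemma~7]{du} bounds the variance of the sampled gradient, away from vertices, by
\[
(B_1/M)\,\gamma^{-2}\,\mathbb{E}\|P^{k+1}-P^k\|^2,
\]
and the theorem is then deduced for $M>B_1$. However, suppose that the exact projected gradient step leaves $P^k$ fixed. Since the projection is nonexpansive, $\gamma^{-2}\,\mathbb{E}\|P^{k+1}-P^k\|^2$ is then at most the variance. If that variance is positive, the bound forces $B_1\ge M$. This happens, for instance, when two agents each choose uniformly between two colors and $F$ counts the colors chosen. Such states need no special treatment in our proof.
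\end{remark}

\begin{remark}
The constant $\eta_1$ is explicit but very large, because it accounts for only one favorable sequence of samples. As in \cite{du}, the rate concerns the dependence on $T$ for a fixed instance. The sufficient conditions inside the proofs of \cite{du} involve constants that are not made explicit, and we do not claim that our step-size thresholds are larger on every instance.
\end{remark}

\section{Convergence with Communication Delays}\label{sec:delay}

Suppose now that the samples of agent $j$ take $\tau_{ij}$ iterations to reach agent $i$.

\begin{assumption}\label{as:delay}
The delays are integers with $0\le\tau_{ij}\le D$ for some integer $D\ge1$.
\end{assumption}

Algorithm~2 of \cite{du} performs \eqref{iter} with
\begin{equation}\label{gradD}
g_i^k(a)=\frac1M\sum_{s=1}^M F\big(a;(\hat a_j^{k-\tau_{ij},s})_{j\ne i}\big),
\end{equation}
where samples with a negative time index are arbitrary and may be empty. Define $R_i^k$ by \eqref{res} with this gradient. The next result contains Theorem~2 of \cite{du}.

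\begin{theorem}\label{thm:delay}
Let Assumptions~\ref{as:unique} and~\ref{as:delay} hold, and let
\[
0<\gamma<\frac{1}{(1+DV)K\Delta}.
\]
For every $M\ge1$ there is a constant $\eta_2$ such that, from any initialization, the iteration \eqref{iter}, \eqref{gradD} satisfies
\begin{equation}\label{claim2}
\lim_{k\to\infty}\sum_{t=k}^{k+D-1}R_i^t=0,\qquad \frac1T\sum_{k=0}^TR_i^k\le\frac{\eta_2}{T}
\end{equation}
for all $i$ and all $T\ge1$. The geometric decay and the finite-time convergence in Theorem~\ref{thm:main} hold as well.
\end{theorem}

The proof is in Appendix~C.

\begin{remark}
In \eqref{grad} and \eqref{gradD}, an agent sends the same samples to all receivers. If it draws separate samples for each receiver, both proofs apply with $IM$, the number of draws per iteration, replaced by $I(I-1)M$.
\end{remark}

\section{Example}\label{sec:example}

We show that the threshold in Theorem~\ref{thm:main} cannot be replaced by $C/(K\Delta)$ for any $C>4$, however large $M$ is. Take two agents, each with $m\ge2$ red and $m$ blue strategies, so that $K=2m$. For each agent, mark one strategy of each color. Let $F$ be the number of colors chosen plus $\epsilon$ times the number of marked strategies chosen, where $0<\epsilon<1/2$. Assumptions~\ref{as:sub} and~\ref{as:unique} hold, and $\Delta=1+\epsilon$. Let $\gamma(1-2\epsilon)\ge2/m$.

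Suppose that both distributions are supported on red strategies and have entries at most $1/m+\gamma\epsilon$, as is the case for the uniform distribution on red. Then all samples are red. Let $\bq$ be the next distribution of one agent, and choose a blue $a$ with $q(a)\le1/m$. By inequality \eqref{key} of the Appendix, a red $b$ with $q(b)>0$ would give
\[
\frac1m>q(a)-q(b)\ge-\frac1m-\gamma\epsilon+\gamma(1-\epsilon)\ge\frac1m .
\]
Hence $\bq$ is supported on blue strategies. For blue $b$, the same inequality gives $q(b)\le q(a)+\gamma\epsilon\le1/m+\gamma\epsilon$. The hypothesis is thus reproduced with the colors exchanged.

Both agents therefore change color at every iteration, and $R_i^k\ge2/m$ for all $k$. The condition on $\gamma$ reads $\gamma K\Delta\ge4(1+\epsilon)/(1-2\epsilon)$, and its right side tends to $4$ as $\epsilon\to0$.

\section{Conclusion}\label{sec:conclusion}

We derived both convergence theorems of \cite{du} from one projection inequality and the finiteness of the set of objective values. The proof works for every sample-size and gives almost sure convergence in finite time. It leaves open whether the factor $V$ can be removed from the step-size threshold for delays, and which objectives admit a polynomial bound on the expected time to equilibrium.

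\section*{Appendix}

\subsection{Proof of Proposition~\ref{prop:half}}

Write $A_{\le i}=\{a_1,\dots,a_i\}$, with $A_{\le0}=\emptyset$. Then
\begin{align*}
F(A^\star)-F(A)&\le F(A^\star\cup A)-F(A)\\
&\le\textstyle\sum_i\big[F(a_i^\star;A_{-i})-F(A_{-i})\big]\\
&\le\textstyle\sum_i\big[F(a_i;A_{-i})-F(A_{-i})\big]\\
&\le\textstyle\sum_i\big[F(A_{\le i})-F(A_{\le i-1})\big]=F(A).
\end{align*}
The first inequality is monotonicity, the second and fourth are submodularity, and the third is Definition~\ref{def:eq}.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}

Define the \emph{lead} of a strategy $a$ under $\bp\in\mathcal{S}$ by
\[
\ell(a,\bp)=p(a)-\max_{b\ne a}p(b)\in[-1,1].
\]
It equals $1$ exactly when $\bp=\be_a$. For $w>0$, call $a$ a \emph{$w$-contender} if $\ell(a,\bp)\ge-w$, that is, if $p(a)$ is within $w$ of the largest entry of $\bp$. A $w$-contender has $p(a)\ge1/K-w$.

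\begin{lemma}\label{lem}
Let $\bq=\proj(\bp+\gamma\bg)$, where $\bp\in\mathcal{S}$ and any two entries of $\bg$ differ by at most $\Delta$.
\begin{enumerate}
\item[(i)] If $c\in\mathbb{R}$ and $g(a)-g(b)\ge c$ for all $b\ne a$, then
\[
\ell(a,\bq)\ge\min\{1,\ \ell(a,\bp)+\gamma c\}.
\]
\item[(ii)] If $w\ge\gamma\Delta$ and $a$ maximizes $\bg$ among the $w$-contenders under $\bp$, then $a$ is a $w$-contender under $\bq$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
If $q(b)>0$, moving a little mass from $b$ to $a$ keeps $\bq$ in $\mathcal{S}$, and so cannot bring it closer to $\bp+\gamma\bg$. Hence $\langle\bq-\bp-\gamma\bg,\,\be_a-\be_b\rangle\ge0$, that is,
\begin{equation}\label{key}
q(a)-q(b)\ge p(a)-p(b)+\gamma\big(g(a)-g(b)\big).
\end{equation}
Both claims are clear if $\bq=\be_a$. Otherwise, choose $b\ne a$ with $q(b)$ largest. Then $q(b)>0$, and the left side of \eqref{key} is $\ell(a,\bq)$. Since $p(a)-p(b)\ge\ell(a,\bp)$, claim (i) follows.

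For (ii), if $p(b)\le p(a)$, the right side of \eqref{key} is at least $-\gamma\Delta\ge-w$. If $p(b)>p(a)$, then $b$ is also a $w$-contender, so $g(b)\le g(a)$ and the right side is at least $\ell(a,\bp)\ge-w$.
\end{IEEEproof}

Call a profile $A$ \emph{$w$-contending} at a state if each $a_i$ is a $w$-contender under $\bp_i$. Say that iteration $k$ \emph{plays} $A$ if $\hat a_j^{k,s}=a_j$ for all $j$ and $s$. If $w<1/K$ and $A$ is $w$-contending at $P^k$, then
\begin{equation}\label{prob}
\Pr(\text{iteration $k$ plays $A$}\mid\text{past})\ge(1/K-w)^{IM}.
\end{equation}
On this event, \eqref{grad} gives $\bg_i^k=F(\cdot\,;A_{-i})$ for every $i$. For the rest of this part, put $w=\gamma\Delta<1/K$ and $N=\lceil2/(\gamma\delta)\rceil$, and drop $w$ from the terminology.

\medskip
\noindent\textit{Step 1: From any state, some sequence of at most $NV$ plays of contending profiles leads to an equilibrium state.}

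We build the sequence in rounds. A round opens with a contending profile $A$; for the first round, take a most probable strategy of each agent. The round tries to play $A$ for $N$ consecutive iterations. Before each play, we check whether some contending profile has a value larger than $F(A)$. If so, the round is abandoned, and that profile opens the next round.

The profile $A$ stays contending throughout its round. Indeed, just before a play, no contending profile is better than $A$. In particular, each $a_i$ maximizes $F(\cdot\,;A_{-i})$ among the contenders of agent $i$, and Lemma~\ref{lem}(ii) applies.

The value $F(A)$ increases strictly from round to round, so one of the first $V$ rounds completes its $N$ plays. In that round, let $b_i$ be the best response to $A_{-i}$. By Lemma~\ref{lem}(i) with $c=\delta$, the final lead of $b_i$ is at least $\min\{1,-1+N\gamma\delta\}=1$, so $\bp_i=\be_{b_i}$. But $a_i$ is still a contender and hence has positive probability. Thus $a_i=b_i$ for all $i$, and we have reached an equilibrium state.

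\medskip
\noindent\textit{Step 2: Absorption.}

At an equilibrium state, the equilibrium is played with probability one, and Lemma~\ref{lem}(i) with $c=0$ shows that the state does not change. Let $\sigma$ be the first $k$ for which $P^k$ is an equilibrium state, and put
\[
H=NV,\qquad\theta=(1/K-\gamma\Delta)^{IMH}>0.
\]
By Step~1 and \eqref{prob}, whatever the past, the next $H$ iterations lead to an equilibrium state with probability at least $\theta$. Therefore $\Pr(\sigma>k)\le(1-\theta)^{\lfloor k/H\rfloor}$, and $\sigma$ is finite almost surely. Since $\mathcal{S}$ has diameter $\sqrt2$,
\[
R_i^k=\mathbb{E}\|\bp_i^{k+1}-\bp_i^k\|^2\le2\Pr(\sigma>k)\le2(1-\theta)^{\lfloor k/H\rfloor}.
\]
Summing over $k$ gives \eqref{claim1} with $\eta_1=2H/\theta$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:delay}}

Say that the process is \emph{settled} at time $k\ge D$ if $P^k$ is the state of an equilibrium $A$ and iterations $k-D,\dots,k-1$ played $A$. Then iteration $k$ also plays $A$, all samples in \eqref{gradD} agree with $A$, and $P^{k+1}=P^k$ by Lemma~\ref{lem}(i). So a settled process stays settled.

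Start from any history at a time $k\ge D$. From then on, each $\bg_i$ is an average of vectors $F(\cdot\,;B_{-i})$ with $B\in\mathcal{A}$, so its entries differ by at most $\Delta$. Keep $N=\lceil2/(\gamma\delta)\rceil$, and put
\[
w_r=(1+rD)\gamma\Delta,\qquad r=0,\dots,V.
\]
By hypothesis, $\gamma\Delta\le w_r\le w_V<1/K$.

We repeat Step~1, with $D$ extra plays at the start of each round. Round $r$ opens with a $w_{r-1}$-contending profile $A$; for $r=1$, take most probable strategies. First play $A$ for $D$ iterations. By Lemma~\ref{lem}(i) with $c=-\Delta$, each lead drops by at most $\gamma\Delta$ per iteration, so $A$ is $w_r$-contending during and after these plays. At every further play of $A$, all samples in \eqref{gradD} agree with $A$, and so $\bg_i=F(\cdot\,;A_{-i})$.

The round can therefore continue exactly as in Step~1, with $w=w_r$. Either it is abandoned for a better $w_r$-contending profile, which opens round $r+1$, or it completes $N$ further plays and the process is settled. Again there are at most $V$ rounds. Put
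\[
H'=(N+D)V,\qquad\theta'=(1/K-w_V)^{IMH'}>0.
\]
By \eqref{prob}, the process settles within the next $H'$ iterations with conditional probability at least $\theta'$. Hence it settles almost surely, and as in Step~2,
\[
R_i^k\le2(1-\theta')^{\lfloor(k-D)/H'\rfloor},\qquad k\ge D.
\]
Since $R_i^k\le2$ for $k<D$, this proves \eqref{claim2} with $\eta_2=2D+2H'/\theta'$.\hfill$\blacksquare$

\end{document}
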